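# A Sharp Computational Threshold for Factor-Bounded Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

Nonnegative Matrix Factorization (NMF) is NP-hard, and its standard solvers are guaranteed at best to reach a critical point. Factor-bounded NMF also confines the entries of the two factors to intervals $[f_l,f_u]$ and $[g_l,g_u]$. In this article, we show that such bounds can make the global problem tractable, and we determine exactly when. We allow an algorithm to use more factors and to widen the intervals by a constant factor. If

$$\Big(\frac{f_u-f_l}{f_u+f_l}\Big)^2+\Big(\frac{g_u-g_l}{g_u+g_l}\Big)^2<1,$$

then the globally optimal error can be matched to any accuracy in polynomial time, for arbitrary data with arbitrary missing entries. For complete $m\times n$ data and target rank $r$, $O(r\log(mn)/\varepsilon^2)$ factors give a $(1+\varepsilon)$-approximation, and exact instances are factored with $O(r)$ factors. If the inequality fails, the problem with missing entries is NP-hard for every constant widening, every constant approximation ratio, and any number of factors. For equal intervals, the transition occurs when the upper bound is $3+2\sqrt2$ times the lower bound.

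CCS Concepts: • **Computing methodologies** → **Non-negative matrix factorization**; • **Theory of computation** → **Approximation algorithms analysis**

Additional Key Words and Phrases: Bounded factors, global optimality, semidefinite relaxation, Kashin representation, unique games

## 1 INTRODUCTION

Given $X\in\mathbb R^{m\times n}$ and an integer $r$, **Nonnegative Matrix Factorization (NMF)** is the problem

$$\min_{F\in\mathbb R_+^{m\times r},\;G\in\mathbb R_+^{r\times n}}\|X-FG\|_F. \tag{1}$$

It has been a standard tool for feature extraction and clustering since the work of Lee and Seung [14]. It is NP-hard for exact data [26], for $r=2$ [25], and for $r=1$ when entries are missing [7]. The general algorithms with global guarantees take time exponential in $r$ [2, 18]. Known algorithms that are polynomial in $r$ rely on conditions such as separability [2], or on a random model with a warm start [15].

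Liu, Li, Zhu, Brand, and Wang [16] studied NMF under the constraints

$$0\le f_l\le F_{ia}\le f_u,\qquad 0\le g_l\le G_{aj}\le g_u, \tag{2}$$

with the aim of obtaining interpretable factors and guaranteed performance. They proved that alternating projected gradient descent converges to a critical point, which leaves the quality of the fit open. Related bounds were later shown to help identifiability [27]. In [16], the bounds are regarded as an added computational difficulty.

We ask whether the bounds can instead give a global guarantee. Define the *contrasts*

$$c_F=\frac{f_u-f_l}{f_u+f_l},\qquad c_G=\frac{g_u-g_l}{g_u+g_l}.$$

We let an algorithm use more factors and widen the intervals by a constant factor, and we compare its error with the global optimum under Equation (2). The answer depends only on whether

$$c_F^2+c_G^2<1. \tag{3}$$

When Equation (3) holds, we match the optimum in time polynomial in $m$, $n$, and $r$, with no assumption on the data (Theorem 1). For complete data, the number of factors is nearly linear in $r$. When Equation (3) fails, no constant widening permits any constant approximation ratio for data with missing entries (Theorem 2). The widening that is needed diverges polynomially as the threshold is approached.

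The same threshold governs approximation schemes for complete real data (Theorem 3). For complete, positive, exactly factorable data, we obtain the matching hardness only under an additional assumption (Proposition 4). Our hardness results start from the recent Unique Games Theorem [20]. Without that theorem, Theorems 2 and 3 are still reductions from Unique Games.

Several earlier ideas enter the proofs. Our relaxation is a shifted max-norm constraint [24], and rounding such relaxations by Grothendieck's inequality goes back to [1]. Our rounding step factors the kernel $1+\rho\langle x,y\rangle$ on the $k$-dimensional unit ball. Polyhedral approximation of the second-order cone [4], combined with [28], gives $O(k)$ nonnegative factors for this kernel, but no dimension-free control of their entries. The protocol of Regev and Toner [23] gives bounded nonnegative factors, but infinitely many of them. Proposition 2 gives linearly many factors with two-sided bounds. It builds on Kashin representations [12, 17] and their link with Grothendieck's inequality [21, Section 3]. Strictly positive factorizations were also studied in [10].

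The hardness proof follows the long-code method of [13], with a signed test as in [22]. The new ingredients there are a test matched to Equation (3) and an extrapolation that turns this test into positive data.

## 2 FACTOR-BOUNDED NMF WITH RELAXED BOUNDS

The bounds are fixed rationals with $f_l<f_u$ and $g_l<g_u$, and the constants in $O(\cdot)$ may depend on them. After dividing $X$ by $rf_ug_u$, we may assume that $f_u=g_u=1$ and that the model is $X\approx FG/r$. For a nonempty set $\Omega$ of observed entries, define

$$\operatorname{err}(Y)=\Big(\frac1{|\Omega|}\sum_{(i,j)\in\Omega}(X_{ij}-Y_{ij})^2\Big)^{1/2},\qquad \mathrm{OPT}=\min_{\substack{F\in[f_l,1]^{m\times r}\\ G\in[g_l,1]^{r\times n}}}\operatorname{err}(FG/r).$$

The data are *complete* if every entry is observed. This is the setting of [16].

**Definition 1 (Relaxed factorization).** For $K\ge1$, a *$K$-relaxed factorization with $s$ factors* is a representation

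$$Y=FG/s,\qquad F\in[f_l/K,K]^{m\times s},\quad G\in[g_l/K,K]^{s\times n}.$$

We also call such a matrix $Y$ $K$-relaxed.

Put

$$\alpha=\frac{1-f_l}{2\sqrt{f_l}},\qquad \beta=\frac{1-g_l}{2\sqrt{g_l}},\qquad \rho=\alpha\beta,$$

with $\rho=\infty$ if a lower bound is zero. Since $\alpha^2=c_F^2/(1-c_F^2)$ and $\beta^2=c_G^2/(1-c_G^2)$, Equation (3) is equivalent to $\rho<1$.

We write $B^k$ for the Euclidean unit ball of $\mathbb R^k$ and $\|\cdot\|_*$ for the nuclear norm. The Frobenius distance from $M$ to the matrices of rank at most $k$ is denoted by $\operatorname{tail}_k(M)$.

### 2.1 Ball Relaxation and Rounding Algorithm

Assume $\rho<1$. We replace each box by its circumscribed ball and leave the dimension free. Let $\mathcal C$ be the set of matrices $Y_{ij}=\langle p_i,q_j\rangle$, where the vectors $e,p_1,\dots,p_m,q_1,\dots,q_n$ satisfy

$$\|e\|=1,\qquad \langle p_i-f_le,\;p_i-e\rangle\le0,\qquad \langle q_j-g_le,\;q_j-e\rangle\le0. \tag{4}$$

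These constraints are linear in the Gram matrix, and they define a bounded, strictly feasible semidefinite program. Every feasible product $FG/r$ lies in $\mathcal C$. To see this, take the all-ones vector, the rows of $F$, and the columns of $G$, each divided by $\sqrt r$.

Write $p_i=a_ie+u_i$ and $q_j=b_je+v_j$ with $u_i,v_j\perp e$. If $U$ and $V$ have rows $u_i$ and $v_j$, then

$$Y=ab^T+UV^T. \tag{5}$$

Fix $\eta\in(0,1)$ so small that $\alpha'=(\alpha^2+\eta/f_l^2)^{1/2}$ and $\beta'=(\beta^2+\eta/g_l^2)^{1/2}$ satisfy $\alpha'\beta'\le(1+\rho)/2$.

---

**ALGORITHM 1:** Ball Relaxation and Rounding.

**Input:** data $X$ on $\Omega$, bounds with $\rho<1$, weight $\lambda\ge0$, accuracy $\delta>0$.

1. **Relax.** Find $Y\in\mathcal C$ that minimizes $\|(X-Y)_\Omega\|_F+\lambda\|Y\|_*$ to within $\delta/2$. Decompose it as in Equation (5).
2. **Compress.** Replace $U,V$ by matrices $U',V'$ with few columns, increasing each squared row norm by at most $\eta$.
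3. **Round.** Let $\phi,\psi$ be the maps of Proposition 2 for the parameter $\alpha'\beta'$. Set row $i$ of $F$ to $a_i\phi\big(u_i'/(\alpha'a_i)\big)$ and column $j$ of $G$ to $b_j\psi\big(v_j'/(\beta'b_j)\big)$.

**Output:** $F$ and $G$.

---

The proof of Theorem 1 specifies $\lambda$ and the compression.

*Remark 1.* Convex programs are solved only approximately, for example by the ellipsoid method [8]. Linear algebra and Gaussian sampling are treated as exact. Carrying them out with polynomially many bits adds an exponentially small error.

## 3 APPROXIMATION ANALYSIS

We first show how $\alpha$ and $\beta$ enter the relaxation.

**Proposition 1.** *Under Equation (4), we have $a_i\in[f_l,1]$, $b_j\in[g_l,1]$, $\|u_i\|\le\min(\alpha a_i,\frac12)$, and $\|v_j\|\le\min(\beta b_j,\frac12)$.*

*Proof of Proposition 1.* The constraint on $p_i$ reads $\|u_i\|^2\le(a_i-f_l)(1-a_i)$. This forces $a_i\in[f_l,1]$ and $\|u_i\|\le\frac12$. Moreover,

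$$\alpha^2a_i^2-(a_i-f_l)(1-a_i)=\frac{\big((1+f_l)a_i-2f_l\big)^2}{4f_l}\ge0.$$

The argument for $q_j$ is the same. □

Thus $Y_{ij}=a_ib_j(1+\rho\langle x_i,y_j\rangle)$ for vectors $x_i,y_j$ in a unit ball. The next result factors this kernel exactly.

**Proposition 2 (Positive rounding).** *There is an absolute constant $C$ with the following property. For all $\rho\in(0,1)$ and $k\ge1$, put $K=C(1-\rho)^{-3}$. Then there are $s\le Kk$ and maps $\phi,\psi:B^k\to[1/K,K]^s$ such that*

$$\frac1s\langle\phi(x),\psi(y)\rangle=1+\rho\langle x,y\rangle\qquad\text{for all }x,y\in B^k.$$

*A randomized polynomial-time construction produces such maps with probability at least $0.8$, and they can be evaluated in polynomial time.*

The proof begins by spreading the coordinates of $x$ and $y$ while almost preserving their norms.

**Lemma 1 (Flattening).** *For $\gamma\in(0,1]$, there are $N=O(k\gamma^{-3/2})$, $1\le T=O(\gamma^{-1/2})$, and two maps $x\mapsto\tilde x$, $y\mapsto\tilde y$ from $B^k$ to $[-T,T]^N$ such that*

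$$\langle\tilde x,\tilde y\rangle=N\langle x,y\rangle,\qquad \|\tilde x\|^2,\ \|\tilde y\|^2\le(1+\gamma/4)N.$$

*The implied constants are absolute.*

*Proof.* Take $N\ge3k$ divisible by three, and draw a uniformly random $N\times N$ orthogonal matrix. Let $E_0,E_1,E_2$ be the spans of its three consecutive blocks of $N/3$ columns. Let $A$ consist of its first $k$ columns.

Kashin's theorem [12] gives an absolute constant $C_0$ such that, with probability at least $0.99$, a random subspace of dimension $2N/3$ satisfies $\|v\|\le C_0\|v\|_1/\sqrt N$ for all of its vectors. Assume that this holds for $E_1^\perp$ and $E_2^\perp$. By duality, for $i=1,2$ and every $z\in\mathbb R^N$,

$$\min_{z'\in z+E_i}\|z'\|_\infty=\max_{v\in E_i^\perp,\ \|v\|_1\le1}\langle z,v\rangle\le\frac{C_0\|z\|}{\sqrt N}. \tag{6}$$

We double $C_0$, so that an approximate solution of this linear program meets the bound.

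Put $\theta=\sqrt\gamma/(6(C_0+1))$ and $\tau=1/(\theta\sqrt N)$. Let $D(z)$ be the Euclidean distance from $z$ to $[-\tau,\tau]^N$. For $z$ uniform on the unit sphere, we have $(|z_1|-\tau)_+\le z_1^2/(4\tau)$ and $\mathbb Ez_1^4\le3/N^2$. Hence $\mathbb ED(z)^2\le3\theta^2/16$. Since $D$ is $1$-Lipschitz, concentration on the sphere gives

$$\Pr[D(z)>2\theta]\le2e^{-c\theta^2N}$$

for an absolute $c>0$. Take a union bound over a $\theta$-net of the unit sphere of $\mathbb R^k$ of size at most $(3/\theta)^k$. For a suitable $N=O(k\theta^{-3})$, with probability at least $0.9$, we get $D(Ax)\le3\theta$ for all unit vectors $x$. By convexity, the same holds on $B^k$.

Write $Ax=x'+z$ with $\|x'\|_\infty\le\tau$ and $\|z\|\le3\theta$. Choose $z'\in z+E_1$ by Equation (6), and set $\tilde x=\sqrt N(x'+z')$. Then $\|\tilde x\|_\infty\le T:=1/\theta+1$. Also,

$$\tilde x=\sqrt N(Ax+w),\qquad w=z'-z\in E_1,\qquad \|w\|\le3(C_0+1)\theta=\sqrt\gamma/2.$$

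Define $\tilde y$ in the same way using $E_2$. Both conclusions follow from the orthogonality of $E_0,E_1,E_2$. □

*Proof of Proposition 2.* By rescaling $x$, we may assume $\rho\ge\frac12$. Apply Lemma 1 with $\gamma=1/\rho-1$. Let $h=\sqrt\gamma$ and $\Gamma=h\mathbb Z\cap[-T-h,T+h]$.

For $p\in[-T,T]$, the weights $w_z(p)=(1-|p-z|/h)_+$ form a probability distribution on $\Gamma$ with mean $p$ and variance $\operatorname{var}(p)\le\gamma/4$. Therefore, for every $q$,

$$\sum_{z\in\Gamma}w_z(p)(z+q)^2=(p+q)^2+\operatorname{var}(p). \tag{7}$$

Put $\mu=\gamma/\big(4|\Gamma|(2T+1)^2\big)$. For $1\le t\le N$ and $z\in\Gamma$, define

$$\phi_{t,z}(x)=w_z(\tilde x_t)+\mu,\qquad \psi_{t,z}(y)=(z+\tilde y_t)^2+\mu.$$

By Equation (7),

$$\frac1{2N}\sum_{t,z}\phi_{t,z}(x)\psi_{t,z}(y)=\langle x,y\rangle+P(x)+Q(y),$$

where

$$P(x)=\frac1{2N}\sum_t\big(\tilde x_t^2+\operatorname{var}(\tilde x_t)\big)+\frac{\mu+\mu^2|\Gamma|}2,\qquad Q(y)=\frac1{2N}\sum_t\Big(\tilde y_t^2+\mu\sum_z(z+\tilde y_t)^2\Big).$$

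Lemma 1 and the choice of $\mu$ give $0\le P(x),Q(y)\le\frac12+\frac{3\gamma}8$.

Append $N$ coordinates on which $(\phi,\psi)=(1+\gamma-2P(x),\,1)$, and $N$ coordinates on which $(\phi,\psi)=(1,\,1+\gamma-2Q(y))$. The new values lie in $[\gamma/4,2]$. There are now $s=N(|\Gamma|+2)$ coordinates, and

$$\frac1{2N}\langle\phi(x),\psi(y)\rangle=1+\gamma+\langle x,y\rangle.$$

Multiplying $\psi$ by $\rho s/(2N)$ gives the required identity. Since $|\Gamma|=O(1/\gamma)$ and $1/\mu=O(\gamma^{-3})$, all values and their reciprocals are $O(\gamma^{-3})$, and $s=O(k\gamma^{-5/2})$. Finally, $\gamma\ge1-\rho$. □

To obtain few factors, we must lower the dimension before rounding. Truncating the singular value decomposition of $UV^T$ need not preserve the bounds on the row norms. We therefore truncate separately at each scale of $U$.

**Proposition 3 (Compression).** *Let $M=UV^T\in\mathbb R^{m\times n}$, where the rows of $U$ and $V$ have norm at most one. Let $k\ge1$ and $\eta\in(0,1)$. Either of the following can be achieved in polynomial time by matrices $U',V'$ whose squared row norms exceed those of $U,V$ by at most $\eta$.*

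*(a) $\|M-U'V'^T\|_F\le2\operatorname{tail}_k(M)$, with at most $k\big(1+\lceil\log_2(\sqrt{mn}/\eta)\rceil\big)$ columns.*

*(b) $U'V'^T=M^\circ$, with at most $3k$ columns, for any given $M^\circ$ of rank at most $k$ satisfying $\|M-M^\circ\|_F\le\eta^2/(9\sqrt{mn})$.*

*Proof of Proposition 3.* We have $\|U\|_2\le\sqrt m$ and $\|V\|_2\le\sqrt n$. We use two kinds of factors. First, for an orthogonal projector $\Pi$, the matrix $U\Pi V^T$ factors with $\operatorname{rank}\Pi$ columns and no increase of row norms. Second, a matrix of spectral norm at most $\eta$, with singular value decomposition $ASB^T$, has factors $AS^{1/2}$ and $BS^{1/2}$ with squared row norms at most $\eta$. In each part, we concatenate one factorization of each kind.

(a) Let $L=\lceil\log_2(\sqrt{mn}/\eta)\rceil$. For $1\le l\le L$, let $P_l$ project onto the right singular vectors of $U$ with singular values in $(2^{-l}\sqrt m,\,2^{1-l}\sqrt m]$. Put $P_0=I-\sum_{l\ge1}P_l$ and $M_l=UP_lV^T$.

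The projectors $Q_l$ onto the ranges of $UP_l$ are mutually orthogonal, and $M_l=Q_lM$. Applying them to a best rank-$k$ approximation of $M$ gives

$$\sum_{l=0}^L\operatorname{tail}_k(M_l)^2\le\operatorname{tail}_k(M)^2. \tag{8}$$

For $l\ge1$, let $\Pi_l$ project onto the top $k$ left singular vectors of $P_lV^T$, omitting those with singular value zero. Since $P_lV^T=(UP_l)^+M_l$, where $^+$ denotes the pseudoinverse,

$$\|M_l-U\Pi_lV^T\|_F\le2^{1-l}\sqrt m\,\operatorname{tail}_k(P_lV^T)\le2\operatorname{tail}_k(M_l).$$

Use the projector $\Pi=\sum_{l\ge1}\Pi_l$ together with a best rank-$k$ approximation of $M_0$. The latter has spectral norm at most $2^{-L}\sqrt{mn}\le\eta$. The errors at different scales have orthogonal column spaces, so Equation (8) proves (a).

(b) Let $P$ project onto the right singular vectors of $U$ with singular values above $\theta=\eta/(3\sqrt n)$. Let $\Pi$ project onto the top $k$ left singular vectors of $PV^T$, with the same convention. We have $\operatorname{tail}_k(PV^T)\le\operatorname{tail}_k(M)/\theta$, so

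$$\|M^\circ-U\Pi V^T\|_2\le\|M^\circ-M\|_F+\theta\sqrt n+\frac{\sqrt m}{\theta}\|M-M^\circ\|_F\le\eta.$$

The matrix $M^\circ-U\Pi V^T$ has rank at most $2k$, which proves (b). □

**Theorem 1 (Global guarantee below the threshold).** *Suppose $c_F^2+c_G^2<1$, and let $K=C(1-\rho)^{-3}$ for a suitable absolute constant $C$. For $\varepsilon,\delta\in(0,\frac13]$, Algorithm 1 runs in time polynomial in the input size, $1/\varepsilon$, and $\log(1/\delta)$. With probability at least $2/3$, it returns a $K$-relaxed factorization $Y'$ with $s$ factors that has any chosen one of the following properties.*

*(P1) For arbitrary $\Omega$: $\operatorname{err}(Y')\le\mathrm{OPT}+\delta$ and $s=O(m+n)$.*

*(P2) For arbitrary $\Omega$: $\operatorname{err}(Y')\le\mathrm{OPT}+\varepsilon$ and $s=O(\varepsilon^{-2}\log(2mn))$.*

*(P3) For complete data: $\operatorname{err}(Y')\le(1+3\varepsilon)\mathrm{OPT}+\delta$ and $s=O(r\varepsilon^{-2}\log(2mn))$.*

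*(P4) For complete data with $\mathrm{OPT}=0$: $Y'=X$ and $s=O(\operatorname{rank}X)$, so $s=O(r)$.*

*Proof of Theorem 1.* By Proposition 1, after Step 2 we have $\|u_i'\|\le\alpha'a_i$ and $\|v_j'\|\le\beta'b_j$. Thus Step 3 is well defined. By Proposition 2, it yields a $K$-relaxed factorization of exactly

$$Y'=ab^T+U'V'^T,$$

with $s$ linear in the number of columns of $U'$. It remains to choose $\lambda$ and the compression.

(P1) Take $\lambda=0$ and omit the compression. Since $\mathcal C$ contains every feasible product, $\operatorname{err}(Y)\le\mathrm{OPT}+\delta/2$. The vectors $u_i,v_j$ span at most $m+n$ dimensions.

(P2) Take $\lambda=0$ and $\delta=\varepsilon$. Apply a Johnson–Lindenstrauss map [11] into dimension $O(\varepsilon^{-2}\log(2mn))$. With probability at least $0.9$, it changes all inner products and squared norms of the $u_i,v_j$ by at most $\min(\varepsilon/2,\eta)$. Every entry of $Y$ then changes by at most $\varepsilon/2$.

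(P3) Take $\lambda=\varepsilon/\sqrt r$. Let $Y^\star$ be an optimal feasible product, and put

$$d^\star=\|X-Y^\star\|_F,\qquad d=\|X-Y\|_F,\qquad t=\sum_{i>r}\sigma_i(Y).$$

The sum of the $r$ largest singular values is a norm, and $\operatorname{rank}Y^\star\le r$. Hence

$$\|Y^\star\|_*\le\|Y\|_*-t+\sqrt r\,(d+d^\star).$$

Step 1 gives $d+\lambda\|Y\|_*\le d^\star+\lambda\|Y^\star\|_*+\delta/2$. Combining the two inequalities, we obtain

$$d+\lambda t\le\frac{(1+\varepsilon)d^\star+\delta/2}{1-\varepsilon}\le(1+3\varepsilon)d^\star+\delta. \tag{9}$$

Let $j=\lceil r/\varepsilon^2\rceil$ and $\sigma=\sigma_{r+j+1}(Y)$, taken to be zero if the index is out of range. Then

$$\operatorname{tail}_{r+j}(Y)^2\le\sigma(t-j\sigma)\le\frac{t^2}{4j}\le\frac{\lambda^2t^2}4.$$

Since $UV^T=Y-ab^T$, Proposition 3(a) with $k=r+j+1$ gives $\|Y-Y'\|_F\le\lambda t$. Equation (9) now proves (P3).

(P4) Take $\lambda=0$ and $\delta=\eta^2/(9\sqrt{mn})$. The matrix $M^\circ=X-ab^T$ has rank at most $\operatorname{rank}X+1$, and $\|UV^T-M^\circ\|_F=\|Y-X\|_F\le\delta$. Proposition 3(b) gives $Y'=X$. □

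*Remark 2.* Property (P4) has a structural consequence. If $X$ has a factorization satisfying Equations (2) and (3), with however many factors, then its nonnegative rank is at most a constant multiple of its rank.

## 4 HARDNESS ANALYSIS

We now show that Equation (3) is necessary. We use two known results.

**Fact 1 (Unique Games Theorem [20, Theorem 1.1]).** *For all $\varepsilon,\delta\in(0,\frac12)$, there is an alphabet $\Sigma=\mathbb F_2^q$ for which the following problem is NP-hard. The input is a simple bipartite graph with edge set $E$, and a shift $c_e\in\Sigma$ for each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\ell(v)=\ell(u)+c_e$, and $\operatorname{val}(\ell)$ is the fraction of satisfied edges. One must distinguish $\max_\ell\operatorname{val}(\ell)\ge1-\varepsilon$ from $\max_\ell\operatorname{val}(\ell)\le\delta$.*

Consider a two-point probability space with positive masses, and let $\chi$ be a function on it with mean zero and variance one. A function on a power of this space has an orthonormal expansion $f(x)=\sum_S\hat f(S)\prod_{i\in S}\chi(x_i)$. Put

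$$\operatorname{Inf}_i^{\le d}(f)=\sum_{S\ni i,\ |S|\le d}\hat f(S)^2.$$

For $[0,1]$-valued $f$, these influences sum to at most $d$.

**Fact 2 (Invariance principle, a consequence of [19, Theorem 3.20]).** *Fix such a space, $\sigma\in(0,1)$, and $\zeta>0$. There are $d$ and $\tau_0>0$, independent of the number of coordinates, with the following property. If $f$ is $[0,1]$-valued and $\operatorname{Inf}_i^{\le d}(f)\le\tau_0$ for all $i$, then the polynomial*

$$f^\sigma(z)=\sum_S\sigma^{|S|}\hat f(S)\prod_{i\in S}z_i$$

*satisfies $\mathbb E\min(f^\sigma(z),0)^2\le\zeta^2$ for a standard Gaussian vector $z$.*

**Theorem 2 (Hardness at and above the threshold).** *Let $K\ge1$ and suppose $\rho\ge1-1/(4K^2)$. There is $\gamma_0>0$ such that, for every $\varepsilon>0$ and a suitable constant $r$, it is NP-hard to distinguish the following cases, even when all observed entries are positive.*

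*(Yes) $\mathrm{OPT}\le\varepsilon$.*

*(No) Every $K$-relaxed factorization, with any number of factors, has error at least $\gamma_0$.*

*If $\rho>1$, this remains true when the lower bounds in Definition 1 are replaced by zero.*

*Proof of Theorem 2.* We construct a linear test that separates the two cases, and then encode it in observed data.

If $\rho>1$, put $l_F=l_G=0$. In this case, we may raise a zero lower bound slightly while keeping $\rho>1$, since this only shrinks the feasible set in the Yes case. If $\rho\le1$, put $l_F=f_l/K$ and $l_G=g_l/K$. In the rest of the proof, $f_l,g_l>0$, and relaxed factors range over $[l_F,K]$ and $[l_G,K]$.

*The test.* Let $\pi_F$ be the distribution on $\{f_l,1\}$ that gives mass $f_l/(1+f_l)$ to $1$. Its mean is $\bar f=2f_l/(1+f_l)$, and its standard deviation is $\alpha\bar f$. This is the equality case of Proposition 1. Put $\chi_F(x)=(x/\bar f-1)/\alpha$, and define $\pi_G,\bar g,\chi_G$ similarly.

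We have $\bar f\bar g(1-\rho)<l_Fl_G$. This is immediate for $\rho\ge1$. For $\rho<1$, it follows from $\bar f\bar g<4f_lg_l$ and the hypothesis. We can therefore fix $t_*\in(-1,0)$, with $t_*/\rho$ rational, such that

$$L_*:=\bar f\bar g(1+\rho t_*),\qquad \Delta:=l_Fl_G-L_*>0.$$

For $t\in(-1,1)$, define the signed measure

$$\nu_t(x,y)=\pi_F(x)\pi_G(y)\big(1+t\chi_F(x)\chi_G(y)\big).$$

Its marginals are $\pi_F$ and $\pi_G$, and $\sum_{x,y}xy\,\nu_t(x,y)=\bar f\bar g(1+\rho t)$. It is a probability measure when $|t|$ is small.

Given a game from Fact 1, index rows by pairs $(u,x)$, where $u$ is a left vertex and $x\in\{f_l,1\}^\Sigma$. Index columns by pairs $(v,y)$, where $v$ is a right vertex and $y\in\{g_l,1\}^\Sigma$. Define

$$L_t(Y)=\frac1{|E|}\sum_{e=(u,v)}\ \sum_{x,y}\ \prod_{i\in\Sigma}\nu_t(x_i,y_{i+c_e})\;Y_{(u,x),(v,y)}. \tag{10}$$

This functional equals one on the all-ones matrix. A labeling $\ell$ gives the feasible rank-one matrix $Y^\ell_{(u,x),(v,y)}=x_{\ell(u)}y_{\ell(v)}$. A satisfied edge contributes $\bar f\bar g(1+\rho t)$, and any other edge contributes $\bar f\bar g$. Hence

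$$L_t(Y^\ell)=\bar f\bar g\big(1+\rho t\operatorname{val}(\ell)\big). \tag{11}$$

For a general rank-one matrix $fg^T$, write $f_u=f(u,\cdot)$ and $g_v=g(v,\cdot)$. Expanding the product in Equation (10) gives

$$L_t(fg^T)=\frac1{|E|}\sum_{e=(u,v)}\ \sum_{S\subseteq\Sigma}t^{|S|}\hat f_u(S)\,\hat g_v(S+c_e). \tag{12}$$

**Lemma 2 (Soundness).** *For each $\zeta>0$, there is $\delta>0$, independent of $\Sigma$, with the following property. If the game has value at most $\delta$, then $L_{t_*}(fg^T)\ge-5\zeta$ for all $[0,1]$-valued $f,g$.*

*Proof.* Put $\sigma=\sqrt{-t_*}$. Choose $d,\tau_0$ that work in Fact 2 for both spaces, and increase $d$ so that $|t_*|^d\le\zeta$. Let $\tau=(\zeta\tau_0/(2d))^2$. Call an edge $e=(u,v)$ *influential* if, for some $i$, both $\operatorname{Inf}_i^{\le d}(f_u)$ and $\operatorname{Inf}_{i+c_e}^{\le d}(g_v)$ exceed $\tau$.

Each vertex has at most $d/\tau$ coordinates of influence above $\tau$. Label it by a random one of these, or arbitrarily if there is none. An influential edge is then satisfied with probability at least $(\tau/d)^2$. For $\delta\le\zeta(\tau/d)^2$, the fraction of influential edges is therefore at most $\zeta$. By Cauchy–Schwarz, the inner sum in Equation (12) is at least $-1$ on each of them.

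Consider any other edge, and rename coordinates so that $c_e=0$. As in [6], average both functions over the set $I$ of coordinates at which either influence exceeds $\tau_0$. Here $|I|\le2d/\tau_0$. Averaging deletes the terms with $S\cap I\ne\emptyset$, so it changes the inner sum by at most

$$|t_*|^d+\sum_{i\in I}\sqrt{\operatorname{Inf}_i^{\le d}(f_u)\operatorname{Inf}_i^{\le d}(g_v)}\le\zeta+|I|\sqrt\tau\le2\zeta.$$

The averaged functions $f_0,g_0$ satisfy the hypothesis of Fact 2, and their inner sum equals $\mathbb E f_0^\sigma(z)g_0^\sigma(-z)$. Both polynomials have $L^2$ norm at most one, and their negative parts have $L^2$ norm at most $\zeta$. This expectation is therefore at least $-2\zeta$. So the original inner sum is at least $-4\zeta$, and averaging over all edges proves the lemma. □

For relaxed factors, write $f_ig_j-l_Fl_G=(f_i-l_F)g_j+l_F(g_j-l_G)$. Both terms are products of $[0,K]$-valued functions. Apply Lemma 2 with $\zeta=\Delta/(40K^2)$ and average over the factors. When the game has value at most the resulting $\delta$, we obtain

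$$L_{t_*}(Y)\ge L_*+\tfrac34\Delta\qquad\text{for every $K$-relaxed }Y. \tag{13}$$

The total variation of $\nu_{t_*}^{\otimes\Sigma}$ can grow with the alphabet, so Equation (13) does not yet give a gap independent of $\varepsilon$. We therefore recover $L_{t_*}$ from small values of $t$, where it is an ordinary expectation.

**Lemma 3 (Extrapolation).** *For $t_{\max}\in(0,1)$ and $\zeta>0$, there are $d\ge1$, nodes $t_0,\dots,t_d\in[0,t_{\max}]$, and reals $\kappa_0,\dots,\kappa_d$ such that $\big|\sum_k\kappa_kt_k^j-t_*^j\big|\le\zeta$ for every integer $j\ge0$. The difference is zero for $j=0,1$.*

*Proof.* Choose $d\ge1$ with $|t_*|^{d+1}\le\zeta/2$. Take $t_k=kh$ with $0<dh\le t_{\max}$, and let $\kappa_k=\prod_{l\ne k}(t_*-t_l)/(t_k-t_l)$. Lagrange interpolation is exact for $j\le d$. For $j>d$,

$$\Big|\sum_k\kappa_kt_k^j\Big|\le(d+1)(2/h)^d(dh)^{d+1},$$

which is at most $\zeta/2$ when $h$ is small. □

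*The data.* Apply Lemma 3 with $\zeta=\Delta/(4K^2)$, and with $t_{\max}$ so small that every $\nu_{t_k}$ is positive. Put

$$\Lambda=\sum_k\kappa_kL_{t_k},\qquad C_1=(d+1)\max_k|\kappa_k|,\qquad \gamma_0=\frac{\Delta}{8C_1}.$$

The constants $C_1$ and $\gamma_0$ are independent of $\varepsilon$ and $\Sigma$. We may assume $\varepsilon<\frac12$. Now invoke Fact 1 with completeness $1-\varepsilon^2$ and soundness $\delta$, and let $r=|\Sigma|$. On the block of each edge $e=(u,v)$, define

$$X_{(u,x),(v,y)}=\frac1r\sum_{i\in\Sigma}x_iy_{i+c_e}>0.$$

Then $L_t(X)=\bar f\bar g(1+\rho t)$, so $\Lambda(X)=L_*$.

By Equation (12), for $K$-relaxed $Y$, the absolute values of the coefficients of the polynomial $t\mapsto L_t(Y)$ sum to at most $K^2$. Hence $|\Lambda(Y)-L_{t_*}(Y)|\le\Delta/4$. In the No case, Equation (13) gives

$$\Lambda(Y-X)\ge\Delta/2. \tag{14}$$

Abbreviate row and column indices to $i,j$. For an entry of an edge block, let $\omega_{ij}$ be the average over $t=t_0,\dots,t_d$ of the product weight in Equation (10). These numbers sum to one on each block, and

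$$\Lambda(Z)=\frac1{|E|}\sum_{i,j}\omega_{ij}\Phi_{ij}Z_{ij}\qquad\text{with }|\Phi_{ij}|\le C_1.$$

*The observed set.* Let $p$ be a large constant prime. Replace each row $i$ by copies $(i,z)$ and each column $j$ by copies $(j,z')$, with $z,z'\in\mathbb F_p^2$. For $(i,j)$ in an edge block, observe the value $X_{ij}$ at the pairs in

$$H_{ij}=\big\{(z,z'):\langle z,z'\rangle\in\{1,\dots,\lceil\omega_{ij}p\rceil\}\big\}.$$

For $[0,K]$-valued functions $f,g$ and independent uniform $z,z'$,

$$\big|\mathbb E[\mathbf 1_{H_{ij}}f(z)g(z')]-\omega_{ij}\,\mathbb Ef\,\mathbb Eg\big|\le2K^2/\sqrt p. \tag{15}$$

To see this, expand the indicator of $\{1,\dots,\lceil\omega_{ij}p\rceil\}$ in characters of $\mathbb F_p$. Its constant coefficient is within $1/p$ of $\omega_{ij}$, and its coefficients have absolute sum at most $\sqrt p$. For $k\ne0$, the $p^2\times p^2$ matrix $\big(e^{2\pi\mathrm ik\langle z,z'\rangle/p}\big)$ has spectral norm $p$. Each nonconstant character therefore contributes at most $K^2/p$ times its coefficient.

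In the Yes case, let $\ell$ have value at least $1-\varepsilon^2$. For $a\in\Sigma$, put $F_{(u,x),a}=x_{\ell(u)+a}$ and $G_{a,(v,y)}=y_{\ell(v)+a}$ on all copies. Then $FG/r$ equals $X$ on the block of every satisfied edge. All blocks have the same number of observed entries, and all values lie in $[0,1]$. Hence $\mathrm{OPT}\le\varepsilon$.

In the No case, let $Y$ be any $K$-relaxed matrix for the enlarged instance. Averaging its factors over the copies gives a $K$-relaxed matrix $\bar Y$ for the original indices. Before copying, each block has $4^r$ entries. By Equations (14) and (15), for large enough $p$,

$$\frac1{|E|p^4}\sum_\Omega\Phi_{ij}\big(Y_{(i,z),(j,z')}-X_{ij}\big)\ge\Lambda(\bar Y-X)-\frac{4^{r+1}C_1K^2}{\sqrt p}\ge\frac\Delta4.$$

Equation (15) also gives $|\Omega|\le2|E|p^4$ for large $p$. The mean absolute error is therefore at least $\gamma_0$, and so is $\operatorname{err}(Y)$. This completes the proof of Theorem 2. □

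**Corollary 1 (The threshold).** *Unless $\mathrm{NP}=\mathrm{RP}$, the following are equivalent.*

*(i) $c_F^2+c_G^2<1$.*

*(ii) There are constants $K,C\ge1$ such that, for every $\varepsilon>0$, some randomized polynomial-time algorithm returns, for all $X,\Omega,r$, a $K$-relaxed factorization with error at most $C\cdot\mathrm{OPT}+\varepsilon$.*

*When these hold, one can take $C=1$, and the widening $K$ that is needed lies between $\frac12(1-\rho)^{-1/2}$ and an absolute constant times $(1-\rho)^{-3}$.*

*Proof.* Theorem 1 gives the algorithm. If $\rho\ge1-1/(4K^2)$, an algorithm as in (ii) with $(C+1)\varepsilon<\gamma_0$ separates the two cases of Theorem 2. Its output can be checked, so the resulting decision procedure has one-sided error. □

## 5 A COMPLETE-DATA VARIATION

The formulation in [16, Section 2] allows any complete real matrix $X$. In that setting, Equation (3) is also necessary for an approximation scheme such as (P3).

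**Theorem 3 (Complete real data).** *Suppose $c_F^2+c_G^2\ge1$. For every $K\ge1$, there is $c>0$ such that it is NP-hard to find a $K$-relaxed factorization with error at most $(1+c/(mn))\,\mathrm{OPT}$. This holds for complete real data, $r=1$, and any number of output factors.*

*Proof of Theorem 3.* Use the test of Section 4, without copies. Choose the completeness so close to one that, by Equation (11),

$$L_{t_*}(Y^\ell)\le L_*+\Delta/4 \tag{16}$$

for every labeling attaining it. Write $L_{t_*}(Y)=\langle W,Y\rangle$. The matrix $W$ is rational, and $\sum_{ij}|W_{ij}|$ is bounded by a constant. Put $\lambda=2mn/\Delta$ and $X=-\lambda W$. Then

$$\|X-Y\|_F^2=\lambda^2\|W\|_F^2+2\lambda L_{t_*}(Y)+\|Y\|_F^2.$$

Let $D=\lambda^2\|W\|_F^2+2\lambda L_*$. In the Yes case, Equation (16) and $\|Y^\ell\|_F^2\le mn$ bound the optimal squared Frobenius error by $D+2mn$. In the No case, Equation (13) shows that every $K$-relaxed matrix has squared Frobenius error at least $D+3mn$. Since $D=O((mn)^2)$, the claim follows. □

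A converse to (P4) is more delicate, because the reduction must write down an exactly factorable matrix without knowing its factors. Zero knowledge solves a similar difficulty in [5]. To use it here, we need a stronger form of Fact 1.

**Assumption 1 (Local reduction).** For every arity and all $\varepsilon,\delta>0$, there are a constant $t$ and a polynomial-time reduction from Boolean constraint systems of that arity to games as in Fact 1, with two properties. First, systems of value at most $\frac12$ give games of value at most $\delta$. Second, the reduction gives each vertex a function of at most $t$ variables, and on every satisfying assignment these functions form a labeling of value at least $1-\varepsilon$.

In the construction outlined in [20], the intended labels are computed from boundedly many parity equations, so we expect Assumption 1 to hold. It is not part of the theorem stated there, and we do not prove it. Only the next proposition depends on it.

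**Proposition 4 (Exact data, conditional).** *Suppose Assumption 1 holds and $c_F^2+c_G^2\ge1$, and fix $K\ge1$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm finds a $K$-relaxed factorization with error at most $\delta$ for all complete positive data with $\mathrm{OPT}=0$, in time polynomial in the input size, $r$, and $1/\delta$.*

*Proof of Proposition 4.* By [9, Theorem 2], 3SAT has a Boolean, nonadaptive, constant-query PCP with logarithmic randomness, perfect completeness, and soundness $\frac12$. Its honest proof is random. On satisfiable inputs, a polynomial-time simulator samples the exact joint law of any set of proof bits whose size is at most the input length.

Apply Assumption 1 to the verifier's constraints, with the parameters of Theorem 3. For a satisfiable input, let $Z=\mathbb EY^\ell$, where $\ell$ is the labeling induced by the honest proof. Then $L_{t_*}(Z)\le L_*+\Delta/4$. Each entry of $Z$ is the expectation of a function of at most $2t$ proof bits. For any inverse-polynomial $\xi$, sampling from the simulator therefore gives, with probability at least $0.9$, a matrix $\tilde Z$ with entries in $[0,1]$ that is entrywise within $\xi$ of $Z$.

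Let $F_0\in\mathbb R^{m\times n}$ have all entries $(1+f_l)/2$, and let $G_0=g_l\mathbf 1\mathbf 1^T+(1-g_l)I_n$. For a large constant integer $Q$, define

$$X=\Big(1-\frac1Q\Big)\tilde Z+\frac{F_0G_0}{Qn},\qquad r=Qnr_0.$$

For a suitable polynomially bounded $r_0$, Hoeffding's inequality shows that there exist $(Q-1)nr_0$ labelings whose matrices $Y^\ell$ have an average $Z'$ entrywise within $\xi$ of $Z$. Put

$$F_1=F_0+(Q-1)n(\tilde Z-Z')G_0^{-1}.$$

Since $\|G_0^{-1}\|_2\le1/(1-g_l)$, each row of $F_1-F_0$ has norm at most $2Qn^{3/2}\xi/(1-g_l)$. For a small enough inverse-polynomial $\xi$, all entries of $F_1$ lie in $[f_l,1]$. The factors of the labelings, together with $r_0$ copies of $(F_1,G_0)$, then form an exact feasible factorization of $X$ with $r$ factors.

The entries of $X-Z$ are at most $\xi+1/Q$ in absolute value, and $\sum_{ij}|W_{ij}|$ is bounded. We can thus choose $Q$ and $\xi$ so that $L_{t_*}(X)\le L_*+\Delta/3$. A factorization of $X$ with small enough inverse-polynomial error now gives a $K$-relaxed $Y$ with $L_{t_*}(Y)<L_*+\Delta/2$. This can be checked, and by Equation (13) it is impossible for an unsatisfiable input. □

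## 6 CASE STUDY: FAMILIAR BOUNDS

For equal intervals, Equation (3) reads $f_u/f_l<3+2\sqrt2\approx5.83$. Factors in $[1,5]$ are on the tractable side, with $c_F^2+c_G^2=8/9$. Factors in $[1,6]$ are on the hard side, with $c_F^2+c_G^2=50/49$.

The outlier example of [16, Figure 1] uses $1\le F_{ia}\le2$. With this constraint, Theorem 1 applies exactly when $g_u/g_l<17+12\sqrt2\approx33.97$. The experiments of [16] use lower bounds of zero, which are on the hard side.

The proof of Theorem 1 uses only that the comparison matrix lies in $\mathcal C$ and has rank at most $r$. It therefore suffices that each row of $F$ satisfies $\sum_a(F_{ia}-f_l)(F_{ia}-1)\le0$, and likewise each column of $G$. Take $f_l=g_l=\frac14$, which satisfies Equation (3), and let the factor entries be independent and uniform on $[0,1]$. Each summand has mean $-\frac1{24}$. By Hoeffding's inequality, all these conditions hold with high probability once $r$ exceeds a constant multiple of $\log(mn)$. The guarantees thus cover dense random instances, even though their factor entries come close to zero.

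## 7 CONCLUSION

We determined when entrywise bounds make NMF globally approximable with a constant widening of those bounds. Inside the quarter disc $c_F^2+c_G^2<1$, a semidefinite relaxation can be rounded without loss, and complete data need only nearly linearly many factors. On and outside the circle, no constant widening suffices.

The hardness results concern bounded outputs and do not exclude algorithms that return unbounded factors. Hardness for exact complete data remains conditional on Assumption 1. The constants in Algorithm 1 are large, and we have not tested it experimentally. It is also open whether the logarithm in (P3) can be removed.
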